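# DISTRIBUTED STOCHASTIC APPROXIMATION WITH NONCONVEX LOCAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic approximation over a network in which each agent can project only onto its own constraint set. We give a two time scale scheme that needs neither convexity nor a constraint qualification: the local sets may be any compact semialgebraic (or definable) sets with a common point, or any compact convex sets with a common point. From every initial condition, and over time-varying directed graphs, the agents almost surely reach consensus, approach the intersection and track a projected dynamical system on it. Given a Lyapunov function, they converge to its set of equilibria. This extends to nonconvex constraints the conclusion of a theorem of Shah and Borkar. An example shows that their algorithms have to be changed even in the convex case.

## 1 Introduction

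Since the work of Tsitsiklis, Bertsekas and Athans [1], the usual way to distribute an iterative algorithm has been to interleave local updates with averaging between neighbours. Shah and Borkar [2] took up the case of a Robbins–Monro scheme whose limit must lie in $\mathcal X=\bigcap_i\mathcal X_i$, where only agent $i$ knows $\mathcal X_i$. Their main result [2, Theorem 11] asserts almost sure convergence to the equilibria of the projected dynamical system on $\mathcal X$. It assumes compact convex sets with a common interior point, a fixed doubly stochastic network, Lipschitz drifts, bounded iterates and a Lyapunov function.

Orthogonality, rank, sparsity and complementarity constraints have cheap projections, but they are not convex. Without convexity, projections are discontinuous, the agents can be trapped in a state of disagreement, and the normal cone is itself nonconvex, so that the usual theory of differential inclusions [3] only yields a relaxed limit. We deal with all three difficulties.

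**Relevant literature:** Distinct local sets are treated in [4, 5, 6] for convex sets and convex objectives. Nonconvex objectives are allowed in [7, 8, 9], with a convex feasible set known to every agent. Deng and Hu [10] obtain rates on a common compact manifold, starting near consensus and using several gossip rounds per step. For a single agent and a definable set, Davis, Drusvyatskiy, Kakade and Lee [11] prove convergence of projected stochastic subgradient descent to the points that are stationary for the Clarke normal cone. Centralized stochastic penalty methods for nonconvex constraints typically impose a regularity condition at infeasible points [12]. Approximate stationarity without constraint qualifications is well understood in deterministic, centralized optimization [13, 14, 15]. We know of no earlier convergence theorem for distributed stochastic approximation with projections onto distinct nonconvex sets.

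**Contributions:** Our main result is Theorem 5.

- It covers all compact definable sets with nonempty intersection, however degenerate the intersection is. In the convex case it drops the interior point.
- It is global. It assumes neither a good initial point nor the absence of infeasible traps. A local test triggers restarts, and these stop almost surely.
- The cone in the limiting inclusion is not convexified. It equals the normal cone of $\mathcal X$ for convex sets and for transversal regular sets. In general it is a cone of approximate multipliers, which may be larger (Section 5).
- The drifts need only be continuous, the network may be directed and time-varying, and no stability hypothesis is made.

Theorem 10 treats set-valued drifts, and Corollary 11 removes the Lyapunov hypothesis for definable optimization problems. All results are asymptotic, and we do not bound the time of the last restart.

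Section 2 describes the scheme and its limit. Section 3 proves convergence, using the fact that restarts stop, which is established in Section 4. Section 5 gives examples, and the Appendix contains the geometric arguments.

### 1.1 Notation

For $y=(y^1,\dots,y^N)\in\mathbb R^{Nn}$ put
$$\langle y\rangle=\frac1N\sum_iy^i,\qquad y^\perp=y-\mathbf 1\otimes\langle y\rangle,\qquad \Phi(y)=\tfrac12\|y^\perp\|^2 .$$
Inner products are written with a dot, so that
$$u\cdot v=N\langle u\rangle\cdot\langle v\rangle+u\cdot v^\perp. \tag{1}$$

For a closed set $C$, $d(x,C)$ is the distance from $x$ to $C$, and $P_C(x)$ is the set of nearest points. A vector $v$ is a proximal normal at $p\in C$ if $p\in P_C(p+\lambda v)$ for some $\lambda>0$. The limiting normal cone $N_C(p)$ consists of the limits of proximal normals at points tending to $p$. It has closed graph, factors over products, and is the usual normal cone when $C$ is convex. It contains every *regular normal*, that is, every $v$ with $v\cdot(p'-p)\le o(\|p'-p\|)$ for $p'\in C$. The set $C$ is *Clarke regular* if all its limiting normals are regular. See [16, Chapter 6].

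"Definable" refers to a fixed o-minimal structure on the real field [17]. The semialgebraic sets form one such structure.

## 2 Background

### 2.1 Set-up

Agent $i\in\{1,\dots,N\}$ holds a set $\mathcal X_i\subset\mathbb R^n$ and a map $h^i:\mathcal X_i\to\mathbb R^n$. Write
$$P^i=P_{\mathcal X_i},\qquad \mathcal X=\bigcap_i\mathcal X_i,\qquad \mathcal Z=\prod_i\mathcal X_i,\qquad H=\frac1N\sum_ih^i,$$
and $h(y)=(h^1(y^1),\dots,h^N(y^N))$. The sets are *transversal* if, at every $x\in\mathcal X$, vectors $\nu^i\in N_{\mathcal X_i}(x)$ can sum to zero only when they all vanish. At time $k$, agent $i$ hears agent $j$ if the entry $q_{ij}(k)$ of a nonnegative matrix $Q_k$ is positive.

**Assumption 1:**

i) [*Constraints*] The $\mathcal X_i$ are compact, $\mathcal X\ne\emptyset$, and at least one of the following holds:

- (a) all $\mathcal X_i$ are convex;
- (b) all $\mathcal X_i$ are definable;
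- (c) the $\mathcal X_i$ are Clarke regular and transversal.

ii) [*Column stochasticity*] $\mathbf 1^TQ_k=\mathbf 1^T$, and no row of $Q_k$ vanishes.

iii) [*Connectivity*] For some $B\ge1$ and $\eta>0$, all entries of $Q_{k+B-1}\cdots Q_k$ are at least $\eta$, for every $k$.

A fixed irreducible, aperiodic, doubly stochastic matrix, as in [2], satisfies (ii) and (iii).

### 2.2 Distributed Projection Algorithms

The two schemes of [2] have the form
$$y^i_{k+1}=\sum_jq_{ij}y^j_k+a_k\big(\pi^i_k-y^i_k+h^i(y^i_k)+M^i_{k+1}\big),$$
where $\pi_k^i$ estimates $P_{\mathcal X}(y_k^i)$. The estimate comes from gradient descent in DSA-GD and from a Boyle–Dykstra–Han iteration in DSA-BDH. Even with a perfect estimate, the mean dynamics is
$$\dot x=H(x)+P_{\mathcal X}(x)-x. \tag{2}$$
This penalizes infeasibility with a fixed weight, which does not enforce the constraint.

**Proposition 1.** *There is an instance satisfying Assumptions 1–3 of [2] on which, for both schemes, neither the iterates nor their projections onto $\mathcal X$ approach the equilibria of $\dot x\in H(x)-N_{\mathcal X}(x)$.*

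*Proof.* Take $\mathcal X_i=[-1,1]^2$, $h^i(x)=(1,\;x(1)-1-2x(2))$, no noise, $y_0^i=(2,\frac12)$, and admissible stepsizes $a_k,b_k\le\frac13$. The only equilibrium is $(1,0)$. The function $V(x)=x(2)^2-9x(1)$ is a Lyapunov function, since $\dot V\le-1$ while $x(1)<1$ and $\dot V=-4x(2)^2$ afterwards. All agents hold the same values, so we drop superscripts.

In DSA-BDH the auxiliary variables stay at zero and $\pi_k=P_{\mathcal X}(y_k)$. As $(2,\frac12)$ is a rest point of (2), $y_k\equiv(2,\frac12)$.

In DSA-GD, $\pi_0=0$ and $\pi_{k+1}=P_{\mathcal X}((1-b_k)\pi_k+b_ky_k)$, while
$$y_{k+1}(1)=(1-a_k)y_k(1)+a_k(1+\pi_k(1)),$$
$$y_{k+1}(2)=(1-3a_k)y_k(2)+a_k(\pi_k(2)+y_k(1)-1).$$
By induction, $\pi_k\in[0,1]^2$ and $y_k\in[1,2]\times[0,1]$. Hence $1-\pi_{k+1}(1)\le(1-b_k)(1-\pi_k(1))$, and $\pi_k(1)\to1$. It follows that $y_k(1)\to2$ and $\liminf y_k(2)\ge\frac13$. ∎

Thus Theorem 11 of [2] is false as stated in the arXiv version, which is the version we cite throughout. Its feasibility argument neglects the terms $a_kh(y_k)$ over stretches on which $\sum a_k$ is large. In our scheme the restoring force acts on the faster time scale.

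### 2.3 The algorithm

Given stepsizes $a_k,b_k$, put
$$\epsilon_k=a_k/b_k,\qquad t_k=\sum_{j<k}a_j,\qquad \tau_m=\min\{k:t_k\ge m\}.$$
Let $\xi^i_m$ be independent standard Gaussian vectors in $\mathbb R^n$. Each agent also keeps a one-bit flag.

**Algorithm 1** (Distributed SA with tracking and restarts)

Choose $y_0^i\in\mathcal X_i$ and set $s^i_0=y^i_0$, $w^i_0=1$, $u^i_0=0$. For $k=0,1,\dots$, agent $i$ does the following.

a: **[Test]** Put $z^i_k=s^i_k/w^i_k$. If $k=\tau_{2m}$ for some $m$, set the flag up if $\|z_k^i-y_k^i\|^2>\epsilon_k$, and down otherwise.

b: **[Local projection]** If $k=\tau_{2m+1}$ for some $m$ and the flag is up, *restart* by choosing $y^i_{k+1}\in P^i(\xi^i_m)$. Otherwise choose
$$y^i_{k+1}\in P^i\big(y^i_k+b_k(z^i_k-y^i_k)+a_ku^i_k\big). \tag{3}$$

c: **[Averaging the samples]** Set $u^i_{k+1}=u^i_k+b_k\big(h^i(y^i_k)+M^i_{k+1}-u^i_k\big)$.

d: **[Gossip]** Set
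$$s^i_{k+1}=\sum_jq_{ij}(k)s^j_k+y^i_{k+1}-y^i_k,\qquad w^i_{k+1}=\sum_jq_{ij}(k)w^j_k .$$
Raise the flag if some $j$ with $q_{ij}(k)>0$ has its flag up.

**Assumption 2:**

i) Each $h^i$ is continuous on $\mathcal X_i$.

ii) Each $\{M^i_k\}$ is a martingale difference sequence whose conditional second moments are bounded by a constant.

iii) $0<a_k\le b_k\le1$, $\sum a_k=\infty$, $\sum b_k^2<\infty$, $\epsilon_k\to0$, and for some $\kappa\geq 0$,
$$\epsilon_k\le(1+\kappa a_k)\epsilon_{k+1}. \tag{4}$$

**Remark 2.** Condition (4) does not appear in [2]. It holds, with the rest of (iii), for $a_k=(k+1)^{-\alpha}$ and $b_k=(k+1)^{-\beta}$ with $\frac12<\beta<\alpha\le1$.

One step costs each agent one sample, one projection and one round of communication. The components are known: step d is push-sum tracking of an average (see [8]), step c is the averaging of directions used in [18], and (3) is a penalty decomposition step (compare [15]). The restarts are in the spirit of Chen's expanding truncations [19].

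### 2.4 Projected dynamical systems

Without a constraint qualification, a normal to $\mathcal X$ need not be a sum of normals to the $\mathcal X_i$. We therefore allow limits of such sums.

**Definition 3.** For $x\in\mathcal X$, $\mathcal K(x)$ is the set of all limits $\lim_m\langle\nu_m\rangle$, where
$$p_m\in\mathcal Z,\quad \nu_m\in N_{\mathcal Z}(p_m),\quad p_m\to\mathbf 1\otimes x,\quad \|\nu_m\|\,\|p_m^\perp\|\to0. \tag{5}$$

The last requirement is a complementarity condition of the kind used in [13, 20]. Each $\mathcal K(x)$ is a cone containing $0$, and a diagonal argument shows that $\mathcal K$ has closed graph. Our limiting system is
$$\dot x(t)\in H(x(t))-\mathcal K(x(t))\ \text{ a.e.},\qquad x(t)\in\mathcal X, \tag{6}$$
with $x(\cdot)$ locally absolutely continuous on $[0,\infty)$. Its equilibrium set is
$$\Lambda=\{x\in\mathcal X:H(x)\in\mathcal K(x)\}.$$

For $y\in\mathcal Z$ let $\sigma(y)=d(-y^\perp,N_{\mathcal Z}(y))$, the slope of $\Phi$ on $\mathcal Z$. The next result is proved in the Appendix. The proof of Theorem 5 uses conditions (a)–(c) only through its first two parts.

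**Proposition 4.** *Let Assumption 1(i) hold.*

*(i) For every $L>0$ there is $\delta>0$ such that $\sigma(y)\ge L\Phi(y)$ whenever $y\in\mathcal Z$ and $\Phi(y)\le\delta$.*

*(ii) If $x(\cdot)$ is an absolutely continuous curve in $\mathcal X$, then $\dot x(t)\perp\mathcal K(x(t))$ for a.e. $t$.*

*(iii) $N_{\mathcal X}(x)\subset\mathcal K(x)$, with equality in cases (a) and (c). Whenever the sets are transversal, $\mathcal K(x)=\sum_iN_{\mathcal X_i}(x)$.*

In particular, for convex sets (6) is exactly the projected dynamical system of [2].

**Assumption 3:** There is a continuous $V:\mathbb R^n\to\mathbb R$ such that $V(\Lambda)$ has empty interior and $V(x(t))<V(x(0))$ for all $t>0$, for every solution of (6) with $x(0)\notin\Lambda$.

The condition on $V(\Lambda)$ is also needed in [2], through its Proposition 9.

## 3 Convergence proof

*A. Continuous drift:* Let $\Theta$ be the piecewise linear path with $\Theta(t_k)=y_k$.

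**Theorem 5.** *Under Assumptions 1 and 2, for every $y_0\in\mathcal Z$, the following hold almost surely.*

*(i) Only finitely many restarts occur, and for all $i$,*
$$\|y^i_k-\langle y_k\rangle\|=o\big(\sqrt{a_k/b_k}\big),\qquad d(y_k^i,\mathcal X)\to0 .$$

*(ii) Every sequence $T_m\to\infty$ has a subsequence along which $\Theta(T_m+\cdot)\to\mathbf 1\otimes x(\cdot)$ uniformly on compact intervals, where $x(\cdot)$ solves (6).*

*(iii) If Assumption 3 also holds, then $V(\langle y_k\rangle)$ converges and*
$$y_k\to\{\mathbf 1\otimes x:x\in\Lambda\}.$$

*Outline of the analysis:*

1. *Consensus:* The error with which $z_k^i$ tracks $\langle y_k\rangle$ is controlled by the recent increments of $y_k$ (Lemma 6).
2. *Feasibility:* Once $\Phi(y_k)$ is small, a Riccati inequality drives it below any multiple of $\epsilon_k$ (Lemma 9). This gives the complementarity in (5), and it also makes the test succeed.
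3. *Convergence:* We pass to the limit in an energy inequality with sharp constants, which avoids convexifying $\mathcal K$. This method comes from the theory of gradient flows [21, 22], though $H$ need not be a gradient here.

Write $\Delta_k=y_{k+1}-y_k$ and $e_k=z_k-\mathbf 1\otimes\langle y_k\rangle$.

**Lemma 6.** *There are $C_0\ge1$ and $\rho\in(0,1)$ such that $\|e_k\|^2\le C_0E_k$, where*
$$E_0=\|y_0^\perp\|^2,\qquad E_{k+1}=\rho E_k+\|\Delta_k\|^2.$$
*Moreover $\bar E:=\sup_kE_k<\infty$.*

*Proof.* We have $\sum_iw^i_k=N$. The $w_k^i$ are positive, and are at least $N\eta$ for $k\ge B$, so they are bounded away from zero. Put $\tilde e_k=s_k-w_k\otimes\langle y_k\rangle$. Then $e^i_k=\tilde e^i_k/w^i_k$, $\tilde e_0=y_0^\perp$, and
$$\tilde e_{k+1}=(Q_k\otimes I_n)\tilde e_k+\big(\Delta_k-w_{k+1}\otimes\langle\Delta_k\rangle\big).$$
The initial value and the terms in brackets have zero sum over the agents.

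Each $Q_k$ is nonexpansive in $\ell^1$. A product of $B$ consecutive matrices is $\eta\mathbf 1\mathbf 1^T$ plus a nonnegative matrix with column sums $1-N\eta$, so it contracts zero-sum vectors in $\ell^1$ by that factor. Hence, for some $C$ and $\rho\in(0,1)$,
$$\|e_k\|\le C\Big(\rho^k\|y_0^\perp\|+\sum_{j<k}\rho^{k-1-j}\|\Delta_j\|\Big).$$
The Cauchy–Schwarz inequality gives the first claim. The second holds because $\mathcal Z$ is bounded. ∎

Split $u_k=\bar u_k+\zeta_k$, where $\bar u_0=\zeta_0=0$ and
$$\bar u_{k+1}=(1-b_k)\bar u_k+b_kh(y_k),\qquad \zeta_{k+1}=(1-b_k)\zeta_k+b_kM_{k+1}.$$

**Lemma 7.** *Almost surely, $\zeta_k\to0$ and $\|u_k\|\le U:=1+\max_{\mathcal Z}\|h\|$ for all large $k$.*

*Proof.* The martingale $\sum b_kM^i_{k+1}$ is bounded in $L^2$ for each $i$. So the tails $\Gamma_k=\sum_{j\ge k}b_jM_{j+1}$ exist and tend to zero a.s. Since
$$\zeta_{k+1}+\Gamma_{k+1}=(1-b_k)(\zeta_k+\Gamma_k)+b_k\Gamma_k$$
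and $\sum b_k=\infty$, we get $\zeta_k\to0$. Finally, $\|\bar u_k\|\le U-1$. ∎

From now on, fix a sample path on which Lemma 7 holds and $\{\xi_m\}$ visits every ball of $\mathbb R^{Nn}$ infinitely often. Such paths have probability one. The rest of the argument is deterministic, and "large $k$" may depend on the path.

Call a step *regular* if no agent restarts in it. At a regular step,
$$y_{k+1}\in P_{\mathcal Z}(y_k+g_k),\qquad g_k=b_k(e_k-y_k^\perp+\epsilon_ku_k),\qquad \|\Delta_k\|\le2\|g_k\|=\mathcal O(b_k). \tag{7}$$

For a convex set one would have $g_k\cdot\Delta_k\ge\|\Delta_k\|^2$. For a general set the definition of a nearest point gives only half of this. The next lemma, a form of De Giorgi's variational interpolation [21, Chapter 3], supplies a substitute for the other half.

**Lemma 8.** *Let $y\in\mathcal Z$ and $y+\Delta\in P_{\mathcal Z}(y+g)$. Put*
$$\mu(y,g)=\inf\{\|p-y\|/\lambda:\ 0<\lambda\le1,\ p\in P_{\mathcal Z}(y+\lambda g)\}.$$
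*Then $g\cdot\Delta\ge\frac12\|\Delta\|^2+\frac12\mu(y,g)^2$.*

*Proof.* Let
$$\phi(\lambda)=\max_{p\in\mathcal Z}\Big\{g\cdot(p-y)-\frac{\|p-y\|^2}{2\lambda}\Big\}\ge0.$$
The maximizers are the points of $P_{\mathcal Z}(y+\lambda g)$. Fix $\theta\in(0,1)$. Using a maximizer $p$ for $\theta\lambda$ as a competitor for $\lambda$ gives
$$\phi(\lambda)-\phi(\theta\lambda)\ge\frac{\|p-y\|^2}{2}\,\frac{1-\theta}{\theta\lambda}\ge\frac{\mu(y,g)^2}2\,\theta(1-\theta)\lambda .$$
Sum over $\lambda=1,\theta,\theta^2,\dots$ to get $\phi(1)\ge\theta\mu(y,g)^2/2$. Let $\theta\uparrow1$, and note that $\phi(1)=g\cdot\Delta-\frac12\|\Delta\|^2$. ∎

Put $A=C_0/(1-\rho)$ and
$$W_k=\Phi(y_k)+AE_k,\qquad R_k=\frac{W_k}{\epsilon_k},\qquad \mu_k=\frac{\mu(y_k,g_k)}{a_k},\qquad\gamma_k=2(A+1)b_k .$$
At a regular step we have
$$\Phi(y_{k+1})\le\Phi(y_k)+y_k^\perp\cdot\Delta_k+\tfrac12\|\Delta_k\|^2,\qquad y_k^\perp=e_k+\epsilon_ku_k-g_k/b_k,$$
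$$e_k\cdot\Delta_k\le\tfrac12C_0E_k+\tfrac12\|\Delta_k\|^2,\qquad A(E_{k+1}-E_k)=-C_0E_k+A\|\Delta_k\|^2 .$$
Together with Lemma 8, these give the energy inequality
$$W_{k+1}-W_k\le\epsilon_ku_k\cdot\Delta_k-\frac{(1-\gamma_k)\|\Delta_k\|^2+a_k^2\mu_k^2}{2b_k}-\frac{C_0}2E_k. \tag{8}$$

**Lemma 9.** *For every $r>0$ there are $\delta>0$ and $k_*$ with the following property. If $k\ge k_*$, $\Phi(y_k)\le\delta$, steps $k,\dots,\ell-1$ are regular and $t_\ell-t_k\ge\frac12$, then $R_\ell\le r$.*

*Proof.* We enlarge $k_*$ finitely many times without further mention.

*Step 1: a descent inequality.* Let $j\ge k_*$ be a regular step. Then $\gamma_j\le\frac14$ and
$$\epsilon_ju_j\cdot\Delta_j\le\frac{\|\Delta_j\|^2}{8b_j}+2U^2b_j\epsilon_j^2.$$
So (8) gives
$$W_{j+1}+D_j\le W_j+2U^2b_j\epsilon_j^2,\qquad D_j:=\frac{\|\Delta_j\|^2}{4b_j}+\frac{C_0}2E_j .$$
Since $(g_j-\Delta_j)/b_j\in N_{\mathcal Z}(y_{j+1})$,
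$$\sigma(y_{j+1})\le\|\Delta_j^\perp-\Delta_j/b_j+e_j+\epsilon_ju_j\|\le2\|\Delta_j\|/b_j+\|e_j\|+U\epsilon_j .$$
Squaring, and using $E_{j+1}\le E_j+\|\Delta_j\|^2$, we get
$$b_j\big(\sigma(y_{j+1})^2+E_{j+1}\big)\le\frac{13\|\Delta_j\|^2}{b_j}+4C_0E_j+3U^2b_j\epsilon_j^2\le52D_j+3U^2b_j\epsilon_j^2.$$
Therefore
$$W_{j+1}+\frac{b_j}{52}\big(\sigma(y_{j+1})^2+E_{j+1}\big)\le W_j+3U^2b_j\epsilon_j^2. \tag{9}$$

*Step 2: choice of constants.* Let $L=\max\{24U^2/r^2,\ 8\kappa/r,\ 128/r\}$. By Proposition 4(i) there is $\delta>0$ such that
$$\sigma(y)^2+E\ge52L(\Phi(y)+AE)^2$$
whenever $y\in\mathcal Z$, $E\ge0$ and $\Phi(y)+AE\le3\delta$. Choose $J$ with $A\rho^J\bar E\le\delta/2$. For $k,\ell$ as in the statement, we have $t_{k+J}-t_k\le\frac14$. The bound on $\Delta_j$ in (7) then gives $W_{k+J}\le2\delta$.

*Step 3: a Riccati inequality.* Suppose $k+J\le j<\ell$ and $W_j\le2\delta$. By (9), $W_{j+1}\le3\delta$. Put $S=W_{j+1}/\epsilon_j$. Dividing (9) by $\epsilon_j$, and using Step 2 and (4), we obtain
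$$S+La_jS^2\le R_j+3U^2a_j,\qquad R_{j+1}\le(1+\kappa a_j)S\le2S .$$
If $R_{j+1}>r$, then $S>r/2$, so that $3U^2\le LS^2/2$ and $\kappa S\le LS^2/4$. In that case $S\le R_j$, which means $W_{j+1}\le W_j$, and
$$R_{j+1}+\frac L{16}a_jR_{j+1}^2\le R_j. \tag{10}$$
If instead $R_{j+1}\le r$, then $W_{j+1}\le r\epsilon_{j+1}\le2\delta$. By induction, $W_j\le2\delta$ for $k+J\le j\le\ell$.

Now suppose $R_\ell>r$. Backward induction shows that $R_{j+1}>r$ and (10) hold for all $k+J\le j<\ell$. Since $a_jR_{j+1}\le2b_jW_{j+1}\le16/L$, inequality (10) implies
$$\frac1{R_{j+1}}-\frac1{R_j}\ge\frac{La_j}{32}.$$
Summing gives $1/R_\ell\ge L/128\ge1/r$, a contradiction. ∎

**Proof of Theorem 5:**

(i) By Theorem 12, whose proof uses only the lemmas above, all late steps are regular and $\liminf\Phi(y_k)=0$. Lemma 9, applied for each $r>0$, then gives $R_k\to0$. Hence $\|y_k^\perp\|=o(\sqrt{\epsilon_k})$. Every limit point of $\{y_k\}$ lies in $\mathcal Z\cap\{\Phi=0\}=\mathbf 1\otimes\mathcal X$, so $d(y^i_k,\mathcal X)\to0$.

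(ii) Put $\hat e_k=e_k/\epsilon_k$. Regard $u,\mu,\hat e,b,\gamma$ as functions of time, constant on each $[t_k,t_{k+1})$. Divide (8) by $a_k\epsilon_k$, and use $C_0E_k\ge\|e_k\|^2$ and $W_{k+1}/\epsilon_k\ge(1-\kappa a_k)R_{k+1}$. For large $k$ this gives, on $(t_k,t_{k+1})$,
$$\frac{1-\gamma}2\|\dot\Theta\|^2+\frac{\mu^2}2+\frac{\|\hat e\|^2}{2b}\le u\cdot\dot\Theta+\frac{R_k-R_{k+1}}{a_k}+\kappa R_{k+1}.$$
As $R_k\to0$, for each fixed $T$ and $s\to\infty$ we have
$$\int_s^{s+T}\Big(\frac{1-\gamma}2\|\dot\Theta\|^2+\frac{\mu^2}2+\frac{\|\hat e\|^2}{2b}\Big)dt\le\int_s^{s+T}u\cdot\dot\Theta\,dt+o(1). \tag{11}$$
Since $u\cdot\dot\Theta\le U^2+\frac14\|\dot\Theta\|^2$ and $b_k\to0$, it follows that
$$\int_s^{s+T}\|\dot\Theta\|^2dt=\mathcal O(1),\qquad\int_s^{s+T}\|\hat e\|^2dt\to0. \tag{12}$$
In particular, $\Theta$ is uniformly continuous.

Next we show that $u_k-h(y_k)\to0$. Given $\theta>0$, let $j$ be the last index with $t_j\le t_k-\theta$. Then $\bar u_k$ is a convex combination of $h(y_j),\dots,h(y_{k-1})$ and $\bar u_j$. The weight of $\bar u_j$ is at most
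$$\exp\Big(-\sum_{l=j}^{k-1}b_l\Big)\le\exp\Big(-\theta\big/\sup_{l\ge j}\epsilon_l\Big)\to0.$$
The assertion follows because $h\circ\Theta$ is uniformly continuous, $\theta$ is arbitrary and $\zeta_k\to0$.

Let $T_m\to\infty$. By (12) and part (i), we can pass to a subsequence along which

- $\Theta(T_m+\cdot)\to\mathbf 1\otimes x(\cdot)$ locally uniformly, with $x(t)\in\mathcal X$;
- the derivatives converge weakly in $L^2(0,T)$ for every $T$;
- $\hat e(T_m+t)\to0$ for a.e. $t$.

Fix such a $t$, and define $k=k(m)$ by $T_m+t\in[t_k,t_{k+1})$.

*Claim:* Let $\lambda_k\in(0,1]$ and $p_k\in P_{\mathcal Z}(y_k+\lambda_kg_k)$. Suppose that, along a subsequence,
$$\omega_k:=\frac{p_k-y_k}{\lambda_ka_k}\to\omega,\qquad u_k\to u^*.$$
Then $\langle u^*\rangle-\langle\omega\rangle\in\mathcal K(x(t))$.

*Proof of the claim.* The vector
$$\nu_k=\frac{y_k+\lambda_kg_k-p_k}{\lambda_ka_k}=\hat e_k-\frac{y_k^\perp}{\epsilon_k}+u_k-\omega_k$$
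lies in $N_{\mathcal Z}(p_k)$, and $p_k\to\mathbf 1\otimes x(t)$. The only term that may be unbounded has average zero, so $\langle\nu_k\rangle\to\langle u^*\rangle-\langle\omega\rangle$. By part (i) and $a_k\le\epsilon_k$,
$$\|\nu_k\|=o(\epsilon_k^{-1/2}),\qquad\|p_k^\perp\|\le\|y_k^\perp\|+\mathcal O(a_k)=o(\epsilon_k^{1/2}).$$
Thus (5) holds, which proves the claim.

Let $G(x)=d(H(x),\mathcal K(x))$. This function is bounded and lower semicontinuous on $\mathcal X$. If $\liminf_m\mu_{k(m)}$ is finite, the definition of $\mu_k$ lets us apply the claim with $\|\omega\|$ equal to this lower limit. Here $\langle u^*\rangle=H(x(t))$, so $G(x(t))\le\|\langle\omega\rangle\|\le\|\omega\|/\sqrt N$. Hence
$$\liminf_m\mu(T_m+t)^2\ge N\,G(x(t))^2\quad\text{for a.e. }t .$$

Take $s=T_m$ in (11). Since $u(T_m+\cdot)\to h(\mathbf 1\otimes x(\cdot))$ uniformly on $[0,T]$, the right side tends to $N\int_0^TH(x)\cdot\dot x\,dt$. On the left, use weak lower semicontinuity of the norm and Fatou's lemma. We obtain
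$$\int_0^T\Big(\tfrac12\|\dot x\|^2+\tfrac12G(x)^2-H(x)\cdot\dot x\Big)dt\le0. \tag{13}$$
Let $v(t)$ be a point of $\mathcal K(x(t))$ nearest to $H(x(t))$. By Proposition 4(ii), $v\cdot\dot x=0$ a.e. The integrand in (13) therefore equals $\frac12\|\dot x-H(x)+v\|^2$ a.e., and so it vanishes a.e. Thus $x(\cdot)$ solves (6).

(iii) We use a direct form of the Lyapunov argument of [3, Proposition 3.27]. The function $\psi(t)=V(\langle\Theta(t)\rangle)$ is bounded and uniformly continuous. Suppose it has no limit. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin V(\Lambda)$. There are $T'_m>T_m\to\infty$ with $\psi(T_m)=c$, $\psi(T_m')=c'$ and $\psi\ge c$ on $[T_m,T'_m]$. By uniform continuity, $T'_m-T_m\ge\theta$ for some $\theta>0$.

Part (ii) now gives a solution with $V(x(0))=c$ and $V(x(\theta))\ge c$. Since $x(0)\notin\Lambda$, this contradicts Assumption 3. So $\psi$ converges.

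By (ii), every limit point of $\{y_k\}$ is then $\mathbf 1\otimes x(0)$ for a solution along which $V$ is constant. Hence $x(0)\in\Lambda$. ∎

*B. Set-valued drift:* Suppose now that each $h^i$ is a set-valued map on $\mathcal X_i$, with compact graph and nonempty convex values. Step c uses any element of $h^i(y_k^i)$.

**Theorem 10.** *With this replacement for Assumption 2(i), Theorem 5 holds for the inclusion*
$$\dot x\in F(x):=H(x)-\overline{\mathrm{co}}\,\mathcal K(x),\qquad x\in\mathcal X, \tag{14}$$
*where $\Lambda=\{x:0\in F(x)\}$ and Assumption 3 refers to (14).*

*Proof.* Up to and including (12), the argument used only the boundedness of $h$. The same is true of the claim and of Section 4. Extract $x(\cdot)$ as before. The convex combination argument, with upper semicontinuity of $h$ and convexity of its values, shows that every limit point of $u(T_m+t)$ lies in $h(\mathbf 1\otimes x(t))$.

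Apply the claim with $\lambda_k=1$ and $p_k=y_{k+1}$. It shows that, for a.e. $t$, every limit point $\omega$ of $\dot\Theta(T_m+t)$ satisfies $\langle\omega\rangle\in F(x(t))$. Consider
$$I_m=\int_0^Td\big(\langle\dot\Theta(T_m+t)\rangle,F(x(t))\big)\,dt .$$
The integrand is at most $\|\dot\Theta\|+U$. For $c\ge1$, the part of the integral where $\|\dot\Theta\|\le c$ tends to zero by dominated convergence. The rest is $\mathcal O(1/c)$ by (12). Hence $I_m\to0$.

The functional $q\mapsto\int_0^Td(q(t),F(x(t)))\,dt$ is convex and continuous on $L^2$, and so is weakly lower semicontinuous. Thus $\dot x\in F(x)$ a.e. Part (iii) follows as before. ∎

**Corollary 11.** *Let Assumptions 1 and 2(ii)–(iii) hold, with definable sets $\mathcal X_i$. Let $h^i=-\partial f^i$, where the $f^i:\mathbb R^n\to\mathbb R$ are locally Lipschitz and definable and $\partial$ is the Clarke subdifferential. Put $f=\frac1N\sum_if^i$. Almost surely, $f(\langle y_k\rangle)$ converges, and every limit point of $\{y_k\}$ is $\mathbf 1\otimes x$ with $x\in\mathcal X$ and $0\in F(x)$. If the $f^i$ are $C^1$, then $-\nabla f(x)\in\mathcal K(x)$.*

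*Proof.* We check Assumption 3 with $V=f$. By [11, Theorem 5.8], along any absolutely continuous curve and for a.e. $t$,
$$\frac d{dt}f^i(x(t))=g\cdot\dot x(t)\quad\text{for all }g\in\partial f^i(x(t)).$$
With Proposition 4(ii), this gives $\frac d{dt}f(x)=-\|\dot x\|^2$ along solutions of (6) or (14). So $f(x(t))<f(x(0))$ unless the solution is constant on $[0,t]$, in which case $x(0)\in\Lambda$.

The same two facts show that $f$ is constant along $C^1$ curves in $\Lambda$. The set $\Lambda$ is definable, hence a finite union of connected $C^1$ manifolds. Therefore $f(\Lambda)$ is finite. ∎

## 4 Stability

The iterates lie in the compact set $\mathcal Z$ by construction. It remains to show that the scheme eventually stays near consensus without restarting. Say that *test $m$ is passed* if step a leaves all flags down at time $\tau_{2m}$. In that case all steps in $[\tau_{2m},\tau_{2m+2})$ are regular.

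**Theorem 12.** *Almost surely, all but finitely many tests are passed, and $\Phi(y_{\tau_{2m}})\to0$.*

*Proof.* Since $a_k\to0$, we have $t_{\tau_m}-m\to0$ and $\tau_{m+1}-\tau_m\to\infty$. The steps strictly between $\tau_{2m-1}$ and $\tau_{2m}$ are always regular. By (7), $E_{\tau_{2m}}\to0$, and so $e_{\tau_{2m}}\to0$.

Recall that $z_k-y_k=e_k-y_k^\perp$. If test $m$ is passed, then
$$\|y^\perp_{\tau_{2m}}\|\le\|e_{\tau_{2m}}\|+\sqrt{N\epsilon_{\tau_{2m}}}, \tag{15}$$
and the right side tends to zero. Conversely,
$$\|z_k-y_k\|^2\le2C_0E_k+4\Phi(y_k)\le4W_k,$$
so test $m$ is passed whenever $R_{\tau_{2m}}\le\frac14$.

Take $\delta$ from Lemma 9 with $r=\frac14$, fix $x^*\in\mathcal X$, and let $m$ be large. Test $m+1$ is passed in each of the following two cases.

1. *Test $m$ is passed.* Then $\Phi(y_{\tau_{2m}})\le\delta$ by (15), and Lemma 9 applies with $k=\tau_{2m}$ and $\ell=\tau_{2m+2}$.

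2. *Test $m$ is failed and $\|\xi_m-\mathbf 1\otimes x^*\|^2\le\delta/2$.* By Assumption 1(iii), a raised flag reaches every agent within $B$ steps, so all agents restart. For $k=\tau_{2m+1}+1$ we then have $y_k\in P_{\mathcal Z}(\xi_m)$. Hence $\|y_k-\mathbf 1\otimes x^*\|\le2\|\xi_m-\mathbf 1\otimes x^*\|$ and $\Phi(y_k)\le\delta$. Lemma 9 applies with $\ell=\tau_{2m+2}$.

The condition on $\xi_m$ holds for infinitely many $m$. For a large such $m$, one of the two cases occurs, so test $m+1$ is passed. By the first case, all later tests are passed too. The last assertion follows from (15). ∎

**Remark 13.** For convex sets, the tests and restarts can be omitted. Indeed, (9) then holds at all late steps. With $\sum b_k=\infty$ and $\epsilon_k\to0$, it gives $\liminf\sigma(y_k)=0$. By (16) below, $\liminf\Phi(y_k)=0$, which is all that Section 3 needs.

## 5 Examples

*A common manifold.* Let every $\mathcal X_i$ be the same compact semialgebraic $C^2$ manifold without boundary, such as the Stiefel manifold. For $N\ge2$ these sets are not transversal. The projector $\Pi(x)$ onto the tangent space is Lipschitz in $x$, and $\Pi(p^i)\nu^i=0$ for $\nu\in N_{\mathcal Z}(p)$. Hence
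$$\|\Pi(p^1)\langle\nu\rangle\|\le C\|\nu\|\|p^\perp\|,$$
and (5) gives $\mathcal K=N_{\mathcal X}$. The agents therefore track $\dot x=\Pi(x)H(x)$ from every initial configuration, with one gossip round per step.

*A complementarity constraint.* Let $N=1$, $H\equiv(1,1)$ and
$$\mathcal X_1=\{x\in[-1,1]^2:x(1)x(2)=0\}.$$
The Clarke normal cone at the origin is $\mathbb R^2$, so a convexified inclusion admits the origin as a limit. Here $\mathcal K(0)=N_{\mathcal X}(0)$ is the union of the two axes, and Corollary 11 excludes the origin.

*A limitation.* Add a second agent with $\mathcal X_2=[-1,1]\times\{0\}$ to the last example. Then
$$\mathcal K(0)\supset N_{\mathcal X_1}(0)+N_{\mathcal X_2}(0)=\mathbb R^2,$$
whereas $N_{\mathcal X}(0)$ is the vertical axis. Thus, in case (b), $\Lambda$ can contain points that satisfy the multiplier rule for the local sets without being stationary for $\mathcal X$. Theorem 5 does not exclude such points.

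## Appendix

We prove Proposition 4.

**The inclusion $N_{\mathcal X}\subset\mathcal K$.** Since $\mathcal K$ is cone-valued with closed graph, it suffices to treat $v$ with $P_{\mathcal X}(x+v)=\{x\}$. Let $p_m$ minimize
$$\tfrac12\|p-\mathbf 1\otimes(x+v)\|^2+m\Phi(p)$$
over $\mathcal Z$. The minimum is at most $\frac N2\|v\|^2$. So every limit point of $p_m$ is $\mathbf 1\otimes x'$ with $x'\in\mathcal X$ and $\|x'-x-v\|\le\|v\|$. Hence $p_m\to\mathbf 1\otimes x$, and then $m\Phi(p_m)\to0$. By optimality,
$$\nu_m=\mathbf 1\otimes(x+v)-p_m-mp_m^\perp\in N_{\mathcal Z}(p_m).$$
These vectors satisfy (5), and $\langle\nu_m\rangle\to v$.

**Case (a).** For $p\in\mathcal Z$, $\nu\in N_{\mathcal Z}(p)$ and $x'\in\mathcal X$, convexity gives $\nu\cdot(\mathbf 1\otimes x'-p)\le0$. Therefore $(p^\perp+\nu)\cdot(p-\mathbf 1\otimes x')\ge2\Phi(p)$, and
$$2\Phi(p)\le\sigma(p)\,d(p,\mathbf 1\otimes\mathcal X). \tag{16}$$
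By compactness, the distance tends to zero with $\Phi(p)$. This proves (i).

By (1), we also have $N\langle\nu\rangle\cdot(x'-\langle p\rangle)\le\|\nu\|\|p^\perp\|$. Hence $\mathcal K\subset N_{\mathcal X}$. Part (ii) follows because a regular normal at $x$ is orthogonal to the two-sided derivative of any curve in $\mathcal X$ through $x$.

**Transversal sets and case (c).** By compactness and closedness of the graph of $N_{\mathcal Z}$, there are $c,\delta>0$ such that $\|\langle\nu\rangle\|\ge c\|\nu\|$ whenever $\nu\in N_{\mathcal Z}(p)$ and $\Phi(p)\le\delta$. So the vectors $\nu_m$ in Definition 3 are bounded, and $\mathcal K(x)\subset\sum_iN_{\mathcal X_i}(x)$. Constant sequences give the reverse inclusion.

For the same $p$ and $\nu$, we have $\|p^\perp+\nu\|\ge\|\langle\nu\rangle\|\ge c\|\nu\|$. Hence $\|p^\perp\|\le(1+1/c)\sigma(p)$, which implies (i).

If the sets are also Clarke regular, every element of $\mathcal K(x)$ is a sum of regular normals to the $\mathcal X_i$, and so is a regular normal to $\mathcal X$. This gives $\mathcal K=N_{\mathcal X}$ and (ii).

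**Case (b).** Part (i) is a weak form of the Kurdyka–Łojasiewicz inequality. Part (ii) is related to the projection formula of [23] and to Schechtman's theorem on limits of gradients [24]. We give direct proofs from the following standard facts [17].

- Sets described by first-order formulas in definable data are definable. This applies to $\sigma$ and to the graphs of $N_{\mathcal Z}$ and $\mathcal K$.
- A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the endpoint of a definable curve in that set.
- A definable function of one variable is piecewise $C^1$ and monotone. In a definable family, the number of pieces is bounded.
- Finitely many definable sets and maps admit a compatible finite decomposition into $C^1$ cells, on which the maps are $C^1$. Taking the closure preserves dimension.
- A definable set has a finite Whitney stratification into $C^1$ manifolds.

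We also use the following observation. Let a curve lie in a set that is partitioned into finitely many $C^1$ manifolds. Then, at all but countably many times where its derivative exists, the derivative is tangent to the manifold containing the current point. Indeed, the only possible exceptions are isolated points of the preimages of the manifolds.

A proximal normal to $\mathcal Z$ is orthogonal to the stratum through its base point. By Whitney's condition (a), so is a limiting normal. Hence every $C^1$ curve $p(\cdot)$ in $\mathcal Z$ satisfies
$$\dot p(t)\perp N_{\mathcal Z}(p(t))\quad\text{for a.e. }t. \tag{17}$$

*Proof of (i).* Suppose (i) fails for some $L$. Then the definable set $\{y\in\mathcal Z:\sigma(y)<L\Phi(y)\}$, on which $\Phi>0$, has a zero of $\Phi$ in its closure. Choose a $C^1$ curve $p:(0,1]\to\mathcal Z$ in this set, with monotone coordinates, that tends to this zero as $t\downarrow0$. It has finite length. By (17),
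$$\Big|\frac d{dt}\Phi(p)\Big|=|p^\perp\cdot\dot p|\le\sigma(p)\|\dot p\|\le L\Phi(p)\|\dot p\|\quad\text{a.e.}$$
So $\log\Phi(p(t))$ is bounded, a contradiction.

*Proof of (ii).* We begin with definable curves.

*Claim:* Let $I$ be a bounded open interval, $\chi:I\to\mathcal X$ a definable $C^1$ curve, and $v(t)\in\mathcal K(\chi(t))$ a definable selection. Then $v(t)\cdot\dot\chi(t)=0$ for some $t\in I$.

*Proof of the claim.* For $p\in\mathcal Z$ and $\nu\in N_{\mathcal Z}(p)$, put
$$\mathrm{err}_t(p,\nu)=\|p-\mathbf 1\otimes\chi(t)\|+\|\langle\nu\rangle-v(t)\|+\|\nu\|\|p^\perp\|.$$
For $s\ge0$, let $\beta(t,s)$ be the smaller of $1$ and the infimum of $\mathrm{err}_t$ over pairs with $\|p^\perp\|=s$. By Definition 3, for each $t$ either $\beta(t,0)=0$ or $\liminf_{s\downarrow0}\beta(t,s)=0$. By piecewise monotonicity, this lower limit is a limit. After shrinking $I$, there is therefore $\iota\in\{0,1\}$ such that $\beta(t,\iota s)\to0$ as $s\downarrow0$, for every $t\in I$.

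On the set where $s>0$ and $\beta(t,\iota s)<1$, select definably a pair $(p,\nu)(t,s)$ with
$$\|p^\perp\|=\iota s,\qquad \mathrm{err}_t(p,\nu)\le\beta(t,\iota s)+s .$$
For each $t$, this set contains $(t,s)$ for all small $s>0$. By cell decomposition, after shrinking $I$ again, the pair is defined and $C^1$ on a rectangle $I\times(0,s_0)$. For each $s$, (17) and (1) give
$$N\langle\nu\rangle\cdot\partial_t\langle p\rangle=-\nu\cdot\partial_tp^\perp\quad\text{for a.e. }t\in I. \tag{18}$$

Let $\varphi$ be a real definable $C^1$ function on the rectangle. Each $\varphi(\cdot,s)$ has at most $J$ intervals of monotonicity, with $J$ independent of $s$. Hence, for all $\theta>0$,
$$\int_{\{t\in I:\,|\varphi(t,s)|\le\theta\}}|\partial_t\varphi(t,s)|\,dt\le2J\theta. \tag{19}$$

The coordinates of $\langle p\rangle-\chi$ tend to zero pointwise as $s\downarrow0$, and hence in measure. Applying (19) to them with arbitrarily small $\theta$ shows that $\partial_t\langle p\rangle\to\dot\chi$ in measure. So the left side of (18) tends to $Nv\cdot\dot\chi$ in measure.

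If $\iota=0$, the right side of (18) vanishes. If $\iota=1$, apply (19) with $\theta=1$ to the coordinates of $p^\perp/s$. This shows that $\|\partial_tp^\perp\|/s$ is bounded in $L^1(I)$. Moreover
$$|\nu\cdot\partial_tp^\perp|\le\mathrm{err}_t(p,\nu)\,\frac{\|\partial_tp^\perp\|}{s},$$
and the first factor tends to zero pointwise. So the right side of (18) tends to zero in measure. Thus $v\cdot\dot\chi=0$ a.e. on the shrunken interval, which proves the claim.

We now show, by induction on dimension, that every definable subset of $\mathcal X$ has a finite partition into $C^1$ manifolds $\mathcal M$ with $\mathcal K(x)\perp T_x\mathcal M$ for all $x\in\mathcal M$. Dimension zero is trivial, and it suffices to treat a $C^1$ cell $\mathcal M$ of dimension $d\ge1$.

Let $\mathcal M'$ be the definable set of points of $\mathcal M$ at which orthogonality fails. Suppose it has dimension $d$. Then some nonempty relatively open subset of $\mathcal M$ carries a continuous definable selection $v(x)\in\mathcal K(x)$ that is not orthogonal to $T_x\mathcal M$. A short definable $C^1$ arc in a suitable tangent direction then has $v\cdot\dot\chi\ne0$ throughout, contrary to the claim.

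So $\dim\mathcal M'<d$. The set $\mathcal M\setminus\overline{\mathcal M'}$ is a manifold with the required property, and the induction hypothesis applies to $\mathcal M\cap\overline{\mathcal M'}$.

Applying the observation preceding (17) to the resulting partition of $\mathcal X$ proves (ii). ∎
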